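# A Short Proof of the $O(\log k)$ Bound for Generalized Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalized caching, a cache of capacity $k$ serves requests to pages with sizes between $1$ and $k$ and arbitrary nonnegative fetching costs. Adamaszek, Czumaj, Englert, and Räcke showed that this problem has a randomized online algorithm that is $O(\log k)$-competitive against an oblivious adversary, which is the best possible order.

We give a short, self-contained proof of their theorem. A rent scheme with harmonic prices replaces the online linear program, and one lemma on recoloring tokens replaces the separate procedures for maintaining the rounded solution. The algorithm makes a single random choice, among $\lceil k\rceil$ deterministic algorithms.

## 1 INTRODUCTION

In the paging problem, a cache with room for $k$ pages has to serve a sequence of requests. A requested page that is missing must be loaded at unit cost, and other pages may have to be evicted to make room for it.

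The *generalized caching problem* gives each page $p$ a size $w_p\in[1,k]$ and a fetching cost $c_p\ge 0$. Sizes and costs are real numbers. Writing $W(S)=\sum_{p\in S}w_p$, the cache can hold a set $S$ if $W(S)\le k$. Well-studied special cases are *weighted caching* ($w_p=1$), the *fault model* ($c_p=1$), and the *bit model* ($c_p=w_p$).

An *online* algorithm serves each request without knowing the later ones. We compare its expected cost with the optimal offline cost $\mathrm{OPT}$ on a sequence that is fixed in advance. Unless stated otherwise, all caches start empty. We write $H_n=1+\frac12+\dots+\frac1n$.

### 1.1 Related Work

Sleator and Tarjan [12] showed that the best deterministic competitive ratio for paging is $k$. Fiat et al. [8] gave a randomized $2H_k$-competitive algorithm and a lower bound of $H_k$, which McGeoch and Sleator [11] matched. Bansal, Buchbinder, and Naor [3] obtained the ratio $O(\log k)$ for weighted caching.

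For arbitrary sizes and costs, Cao and Irani [5] and Young [13] gave deterministic $O(k)$-competitive algorithms. Irani [10] gave randomized $O(\log^2k)$-competitive algorithms for the bit and fault models. Bansal et al. [4] improved these to $O(\log k)$ and reached $O(\log^2 k)$ in the general model.

Adamaszek et al. [1] proved the tight bound $O(\log k)$ for the general model, and theirs is the only earlier proof known to us. It takes an online solution of a linear program, together with its guarantee, from [4]. It then scales and discretizes this solution and rounds it to a distribution over $k^2$ cache states. This distribution combines two others. The first is maintained by exchanging pages between states. The second is maintained by a labeling scheme in which a point may carry several labels, and each cost class commits to one of them and revises its commitments along chains.

Maintaining an assignment when each item has its own reassignment cost has also been studied for load balancing [2] and bin packing [9]. Coester and Cosson [7] study distributions over few states for the $k$-server problem.

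### 1.2 Result and Techniques

**Theorem 1.1.** *Consider generalized caching with sizes $1\le w_p\le k$, costs $c_p\ge0$, and an initially empty cache, and let $N=\lceil k\rceil$. There are $N$ deterministic online algorithms whose average cost on every request sequence is at most $(288H_N+1)\cdot\mathrm{OPT}$. Hence, following one of them, chosen uniformly at random, is $O(\log k)$-competitive against an oblivious adversary.*

We have not optimized the constant. A nonempty initial cache adds only an additive term (Section 3.3).

We simulate $N$ cache states. While one of them is overfull, pages pay rent, and the rent buys *tokens*. A token of color $j$ removes its page from the $j$-th state. The proof has three steps.

1. The rent gives a lower bound on $\mathrm{OPT}$ (Lemma 2.1).
2. If the colors are spread evenly and some state is overfull, then there are few tokens (Lemma 3.2).
3. The colors can be kept evenly spread at a cost proportional to that of the tokens (Lemma 3.4).

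Several ingredients come from earlier work. Charging rent is the idea behind the algorithms of [5, 13]. Truncating sizes at the excess demand is the knapsack cover idea of Carr et al. [6], which was brought to caching in [4], and our harmonic prices are a discrete form of the multiplicative update used there. Repairing cost classes from expensive to cheap appears in [1, 3, 9]. From [1] we take the two balance conditions, one for each size class and one for the largest pages, and the idea of imposing them above every cost threshold. Our tokens correspond to their points.

The simplification has two sources. First, rent is collected only when a simulated state actually overflows, and it buys whole tokens. So no fractional solution has to be computed, scaled, or discretized, and the states are valid by construction. Second, we do not try to limit the repairs to a constant number per cost class. We let their number *double* from each class to the next cheaper one, and pay for this by spacing the classes a factor of *four* apart. One greedy rule then maintains both balance conditions, with no multiple labels, commitments, or chains.

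## 2 THE RENT SCHEME

We maintain a set $S$ of *live* pages, initially empty. Each live page $p$ has $m_p\le N-1$ tokens and a *balance* $b_p$. The price of its next token is $c_p/(m_p+1)$. Other pages have no tokens. The size and the cost of a token are those of its page.

When the $t$-th request $p_t$ arrives, we *reset* $p_t$: we delete its tokens, set its balance to $0$, and make it live. We then run some number of *rounds*, as decided in Section 3. A round is started only if $W(S)>k$. In a round, all live pages other than $p_t$ pay rent until one of them can afford a token.

**Procedure 1** round($t$)

1. Let $P:=S\setminus\{p_t\}$, let $\Delta:=W(S)-k$, and let $\tilde w_p:=\min\{w_p,\Delta\}$.
2. Let $y\ge0$ be the smallest number such that $b_q+y\tilde w_q=c_q/(m_q+1)$ for some $q\in P$. Fix one such $q$.
3. Every $p\in P$ pays rent $y\tilde w_p$, which is added to $b_p$.
4. Set $b_q:=0$ and issue a new token to $q$.
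5. If $q$ now has $N$ tokens, remove $q$ from $S$ and delete its tokens.

The round is well defined: $\Delta>0$, the set $P$ is nonempty because $w_{p_t}\le k$, and no balance ever exceeds the current price. Let $Y=\sum_{\text{rounds}}y\Delta$, where each term uses the values of its own round.

**Lemma 2.1.** $Y\le H_N\cdot\mathrm{OPT}$.

*Proof.* Let $O_t$ be the cache of an optimal solution when it serves $p_t$, and consider a round for this request. The pages of $S\setminus O_t$ belong to $P$ and have total size at least $W(S)-k=\Delta$. Their truncated sizes $\tilde w_p$ also sum to at least $\Delta$, since either one of them equals $\Delta$ or none is truncated. Hence $Y$ is at most the total rent that pages pay while they are outside the optimal cache.

From a request to $p$ until the next request to $p$, or until the end of the sequence, $p$ pays at most $c_p+c_p/2+\dots+c_p/N=H_Nc_p$. If it pays any of this while outside the optimal cache, then the optimal solution has evicted $p$ during this period. The pages evicted by the optimal solution, counted with multiplicity, cost at most $\mathrm{OPT}$, because every eviction is preceded by its own load. ∎

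A token issued to a page $p$ that had $m$ tokens is bought with rent $c_p/(m+1)$, all of it paid in rounds that began with $m_p=m$. Therefore the total cost $K$ of all tokens ever issued satisfies

$$K\;\le\;\sum_{\text{rounds}}y\sum_{p\in P}(m_p+1)\,\tilde w_p, \tag{1}$$

where $m_p$ is taken at the start of the round.

## 3 THE ONLINE ALGORITHM

We color tokens with the colors $1,\dots,N$.

**Definition 3.1.** *A set of colored tokens is* even *if the numbers of tokens of any two colors, including unused colors, differ by at most one.*

In particular, a set of at most $N$ tokens is even if and only if its colors are distinct.

We order the tokens from largest to smallest size, breaking ties by the time of issue. For $i\ge0$, *size class* $i$ consists of the tokens with size in $[2^i,2^{i+1})$. Every token carries two colors, subject to the following conditions.

- **(A)** Under the first colors, every size class is even, and tokens of the same page have distinct colors.
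- **(B)** Under the second colors, the first $N$ tokens in the order (all tokens, if there are fewer) form an even set.

Tokens are inserted and deleted one at a time. After each such update, both conditions are restored deterministically as described in Section 3.2. The $j$-th *cache state* is

$$C_j=\{p\in S:\ \text{no token of $p$ has $j$ as its first or second color}\}.$$

The $j$-th deterministic algorithm serves a request as follows.

**Procedure 2** serve($t$)

1. Reset $p_t$.
2. While any of $C_1,\dots,C_N$ has total size greater than $k$, call round($t$).
3. Evict all pages that are not in $C_j$, and load $p_t$ if it is missing.

Only Step 3 depends on $j$, so all $N$ algorithms compute the same tokens and colors.

Since the states are subsets of $S$, every round starts with $W(S)>k$. The loop ends, because each round issues a token to a page of $S\setminus\{p_t\}$ and a page leaves $S$ upon receiving its $N$-th token. At that point every state fits into the cache. Every state also contains $p_t$, which has no tokens. After Step 3 the real cache is a subset of $C_j$ containing $p_t$, so the algorithm is valid.

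### 3.1 Ensuring that Tokens are Few

The next lemma bounds the inner sum in (1).

**Lemma 3.2.** *At the start of every round, $\sum_{p\in P}(m_p+1)\,\tilde w_p\le 8N\Delta$.*

*Proof.* Let $C_j$ be an overfull state and let $D=S\setminus C_j$ be the set of pages that have a token of color $j$. Then $W(D)<W(S)-k=\Delta$.

*Large pages.* Fewer than $N$ tokens have size at least $\Delta$. Otherwise the first $N$ tokens would all be this large, and by (B) one of them would have color $j$, contradicting $W(D)<\Delta$. Hence

$$\sum_{p\in P:\ w_p\ge\Delta}m_p\tilde w_p\le N\Delta .$$

*Small pages.* Let $n_i$ be the number of tokens in size class $i$. By (A), at least $n_i/N-1$ of them have first color $j$, and these belong to distinct pages of $D$. Summing over all $i\ge0$ with $2^i<\Delta$ gives $\sum_i2^i(n_i/N-1)\le W(D)<\Delta$. Over the same range we have $\sum_i 2^i<2\Delta$, so $\sum_i2^in_i\le3N\Delta$. Hence

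$$\sum_{p\in P:\ w_p<\Delta}m_p\tilde w_p\le\sum_i2^{i+1}n_i\le6N\Delta .$$

It remains to show that $\sum_{p\in P}\tilde w_p\le N\Delta$. All sizes are at least $1$, so $|P|\le W(P)\le k+\Delta-1$. If $\Delta\ge1$, the sum is at most $W(P)\le k+\Delta-1\le k\Delta$. If $\Delta<1$, it is at most $|P|\Delta\le k\Delta$. ∎

### 3.2 Updating the Colors Online

The *defect* of a set of colored tokens is the least number of tokens that must be recolored to make it even.

**Claim 3.3.**

1. *Adding, removing, replacing, or recoloring one token increases the defect by at most one.*
2. *If a set is not even, there are colors $\alpha,\beta$ such that $\alpha$ occurs at least two more times than $\beta$, and changing any token of color $\alpha$ to $\beta$ decreases the defect.*

*Proof.* For the first part, compare the set with a closest even recoloring of it and apply the operation to both. It then suffices to repair an even set with one recoloring. An added token gets a color that was least frequent. A replacing or recolored token gets the old color. After a removal, a token of a color that was most frequent takes the color of the removed token, unless that color was itself most frequent.

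For the second part, let $n_j$ be the number of tokens of color $j$. The defect is the minimum of $\sum_j\max\{n_j-e_j,0\}$ over the count vectors $e$ of even colorings of the set. Fix a minimizer $e$. Since $e\ne n$ and the two vectors have the same sum, there are colors with $n_\alpha>e_\alpha$ and $n_\beta<e_\beta$. Changing a token from $\alpha$ to $\beta$ decreases the defect. Moreover $e_\alpha\ge e_\beta$, as otherwise $e_\beta=e_\alpha+1$ and swapping these two entries would give a better vector. Thus $n_\alpha\ge n_\beta+2$. ∎

We charge $c_p$ whenever a token of $p$ is given a color, whether for the first time or not, and call this the *coloring cost*. For $M\in\{N,\infty\}$, the *head* of a set of tokens consists of its first $M$ tokens, or of all its tokens if there are fewer.

**Lemma 3.4.** *Fix $M\in\{N,\infty\}$. Let $T$ be an initially empty set of tokens that changes by single insertions and deletions and never has more than $N$ tokens of one page. A deterministic online rule colors $T$ so that its head is even after every update and, if $M=\infty$, tokens of the same page have distinct colors. Inserting or deleting a token of page $p$ incurs coloring cost at most $9c_p$.*

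*Proof.* For an integer $s$, *cost class* $s$ consists of the tokens with cost in $[4^s,4^{s+1})$. Tokens of cost zero form the class $-\infty$. Let $G_s$ be the head of the set of tokens of class at least $s$. We maintain the stronger invariant that *every $G_s$ is even*.

Suppose that a token of page $p$, of class $r$, is inserted or deleted. An inserted token gets a color that no other token of $p$ has, at cost $c_p$. The sets $G_s$ with $s>r$ do not change. Each other set $G_s$ changes by at most one addition, removal, or replacement.

We repair the sets $G_s$ for the nonempty classes $s\le r$ in decreasing order. This suffices, since for an empty class $s$ the set $G_s$ is empty or equals the set of the next nonempty class above $s$. To repair $G_s$ we recolor only tokens of class $s$, so the sets of higher classes stay even.

*The repair step.* Let $G'$ be the head of the set of tokens of class greater than $s$, which is already even. Let $E$ be the set of tokens in $G_s$ of class greater than $s$. Then $E$ is even as well. Indeed, if $M=\infty$ then $E=G'$. If $M=N$ then $E\subseteq G'$, and the colors in $G'$ are distinct.

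While $G_s$ is not even, take $\alpha$ and $\beta$ from Claim 3.3. Color $\alpha$ leads $\beta$ by at least two in $G_s$, but by at most one in $E$. So some page of class $s$ has more tokens of color $\alpha$ than of color $\beta$ in $G_s$. Change one of these tokens from $\alpha$ to $\beta$. This decreases the defect of $G_s$. If $M=\infty$, the page had one token of color $\alpha$ and none of color $\beta$, so its colors remain distinct.

*The cost.* Recolorings in class $-\infty$ are free, so let $s\le r$ be integers and let $d_s$ be the number of recolorings in class $s$. The set $G_s$ was even before the update. Until its turn comes, it is affected only by the update itself and by the recolorings in higher classes. Claim 3.3 therefore gives

$$d_s\le1+\sum_{s<s'\le r}d_{s'},$$

and by induction $d_s\le2^{r-s}$. The recolorings cost at most

$$\sum_{s\le r}2^{r-s}\,4^{s+1}=8\cdot4^r\le8c_p. \qquad ∎$$

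We maintain (A) by applying Lemma 3.4 to each size class with $M=\infty$. We maintain (B) by applying it to the set of all tokens with $M=N$.

### 3.3 Bounding the Total Cost

*Proof of Theorem 1.1.* Each token takes part in two instances of Lemma 3.4, and in each it is inserted once and deleted at most once. The total coloring cost is thus at most $36K$. By (1), Lemma 3.2, and Lemma 2.1,

$$36K\le36\cdot8N\cdot Y\le288\,NH_N\cdot\mathrm{OPT}.$$

Suppose that the $j$-th algorithm evicts a page $p$ while serving request $t$. Before this request, $p$ belonged to $C_j$, so it had no token of color $j$. Afterwards it does not belong to $C_j$. Either it now has a token of color $j$, or it has left $S$, in which case its $N$ tokens carried all $N$ colors by (A). In both cases a token of $p$ was given color $j$ during request $t$. Hence the total cost of the pages evicted by all $N$ algorithms is at most the coloring cost.

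Every load is either followed by an eviction of that page or is the last load of a page in the final cache. The pages in a final cache have all been requested, so their total cost is at most $\mathrm{OPT}$. The $N$ algorithms together therefore pay at most $288NH_N\cdot\mathrm{OPT}+N\cdot\mathrm{OPT}$. Dividing by $N$ proves the theorem. ∎

If the cache initially holds a set $I$, we first simulate one request to each page of $I$. This triggers no round and leaves all states equal to $I$. Applying Theorem 1.1 to the extended sequence gives the same ratio, with the additive term $(288H_N+1)\sum_{p\in I}c_p$.
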